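\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\Ff}{{\mathbb F}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\eps}{\varepsilon}

\title{On MSR Subspace Families with Two Parities\\ in Small Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Ihringer proved that a minimum storage regenerating (MSR) subspace family
  of lines in $\Ff_q^4$ has at most $6$ members, and that the largest family
  is unique. We extend this result to the next two powers of two.
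  Over any field and for $t \leq 4$, an MSR subspace family of
  $2^{t-1}$-spaces in dimension $2^t$ has at most $3t$ members, and only the
  known tensor product family attains this bound.
  For $t=5$ we prove the bound $3t$ without the classification.
  For planes in dimension $6$ we lower the upper bound from $9$ to $6$.
\end{abstract}

\section{Introduction}

A \textit{minimum storage regenerating (MSR) code} lets a distributed storage
system rebuild a lost node with the smallest possible download. How many nodes
such a code can have, given the size $\ell$ of a node, is governed by an
extremal problem on subspaces. Here we solve this problem for two parity nodes
and $\ell \in \{8,16,32\}$, over every field with at least three elements.

Let $\Ff$ be a field, let $\ell$ be even, and put $V = \Ff^\ell$.
A set $\cS = \{S_1, \ldots, S_N\}$ of $\ell/2$-spaces of $V$ is an
\textit{$(\ell,2)$-MSR subspace family} if there are invertible linear maps
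$g_1, \ldots, g_N$ of $V$ with
\[
  S_j \oplus g_j S_j = V \qquad\text{and}\qquad g_j S_i = S_i
  \quad \text{for all } i \neq j.
\]
Subspaces are \textit{disjoint} if they meet in $\{0\}$.
All logarithms are to base $2$.

For $\ell = 2^t$, Wang, Tamo and Bruck \cite{WTB} constructed a family of size
$3t$. We call it the \textit{Segre family} and recall it in \S\ref{sec:constr}.
They also showed that $3t$ is optimal for codes which extend an
optimal-access code with $2t$ systematic nodes \cite[Theorem 4]{WTB}.
For arbitrary families, Goparaju, Tamo and Calderbank \cite{GTC} proved
$N = O(\log^2 \ell)$. Alrabiah and Guruswami \cite{AG} proved
$(4/3)^N \leq \ell^2$ and conjectured that $N \leq 3 \log \ell + O(1)$.
If one rounds down in each step, then their argument gives $N \leq 12, 16, 21$
for $\ell = 8, 16, 32$.

The closest earlier result is due to Ihringer \cite{Ih}. He showed that
$N \leq 6$ for $\ell=4$ over finite fields, with equality only for the Segre
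family. He also obtained $N \leq 9$ for planes in dimension $6$, and proposed
to classify the largest families in dimensions $6$ and $8$.
We prove the following.

\begin{Theorem}\label{thm:main}
  Let $\cS$ be an $(\ell,2)$-MSR subspace family over a field $\Ff$.
  \begin{enumerate}[(a)]
    \item If $\ell = 2^t$ with $1 \leq t \leq 4$, then $|\cS| \leq 3t$.
      Equality implies that $|\Ff| \geq 3$ and that $\cS$ is isomorphic to the
      Segre family.
    \item If $\ell = 32$, then $|\cS| \leq 15$.
    \item If $\ell = 6, 10, 12, 14$, then $|\cS| \leq 6, 9, 10, 10$,
      respectively.
  \end{enumerate}
\end{Theorem}

In particular, $|\cS| \leq 3 \log \ell$ for all $\ell \leq 16$.
The bounds in (a) and (b) are attained whenever $|\Ff| \geq 3$.
We do not know if those in (c) are sharp, and we do not settle the conjecture
for general $\ell$.

By a \textit{$(k+2,k,\ell)$-MSR code} we mean a linear MDS array code with $k$
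systematic nodes and two parity nodes, each storing a vector of $\Ff^\ell$, in
which every systematic node can be repaired linearly from $\ell/2$ symbols of
each other node. Such a code yields an $(\ell,2)$-MSR subspace family of size
$k-1$, see \cite[Theorem 2]{TWB} and \cite[Proposition 2]{AG}.

\begin{Corollary}
  For $\ell = 6, 8, 16, 32$, a $(k+2,k,\ell)$-MSR code satisfies
  $k \leq 7, 10, 13, 16$, respectively.
\end{Corollary}

Over sufficiently large fields, the codes in \cite{WTB} miss the last three
bounds by only one.

\section{Constructions}\label{sec:constr}

The subspaces below are those of \cite{WTB}. That three field elements suffice
is shown in \cite[Appendix A]{AG}, see also \cite{Ih}.

\begin{Example}[The Segre family]
  Let $\alpha \in \Ff \setminus \{0,1\}$, $V = (\Ff^2)^{\otimes t}$, and
  $\Omega = \{e_1, e_2, e_1+e_2\} \subseteq \Ff^2$.
  For $1 \leq i \leq t$ and $v \in \Omega$ put
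  \[
    S_{i,v} = (\Ff^2)^{\otimes (i-1)} \otimes \langle v \rangle \otimes
    (\Ff^2)^{\otimes (t-i)}.
  \]
  Let $h_v$ be a map of $\Ff^2$ for which the two vectors in
  $\Omega \setminus \{v\}$ are eigenvectors with eigenvalues $1$ and $\alpha$.
  Let $g_{i,v}$ act as $h_v$ on the $i$-th factor and trivially on the others.
  Since $v$ is not an eigenvector of $h_v$, the $3t$ spaces $S_{i,v}$ form a
  $(2^t,2)$-MSR subspace family.
\end{Example}

\section{Upper Bounds}

Put $[N] = \{1, \ldots, N\}$, and write $J-j$ for $J \setminus \{j\}$.
Following \cite{AG}, we consider for $J \subseteq [N]$ the algebra $A_J$ of all
linear maps $a$ of $V$ with $aS_j \subseteq S_j$ for all $j \in J$.
Note that $g_j \in A_{J-j}$. While \cite{AG} estimates the dimension of $A_J$,
we follow the smallest rank of a nonzero element. We will see that in small
dimensions either removing an index from $J$ halves this rank, or $J$ is small.
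The size of $J$ is measured by
\[
  \kappa(J) = 2^{|J|}/\ell^2.
\]

Extending scalars preserves MSR subspace families, so $\Ff$ is algebraically
closed unless we say otherwise. The annihilators $S_j^\perp \subseteq V^*$ form
an MSR subspace family with the transposed maps $g_j^T$. Hence, each statement
below has a \textit{dual}, which we use freely. For a space $X$ of linear maps,
$X|_W$ denotes the space of their restrictions to $W$.

The arguments in the first lemma go back to \cite{TWB,GTC}.

\begin{Lemma}\label{lem:basic}
  \begin{enumerate}[(a)]
    \item If $g_j W \subseteq W$, then
      $\dim(W \cap S_j) \leq \frac12 \dim W$. In particular, $S_j$ contains no
      eigenvector of $g_j$, and any $s$ members of $\cS$ meet in dimension at
      most $\ell/2^s$.
    \item Let $X$ be a space of linear maps $U \to V$ which send a subspace
      $T$ into $S_j$. Then $\dim(X + g_j X) \geq \dim X + \dim X|_T$.
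  \end{enumerate}
\end{Lemma}
\begin{proof}
  (a) The spaces $W \cap S_j$ and $g_j(W \cap S_j)$ are disjoint subspaces of
  $W$ of equal dimension. The last claim follows by induction on $s$.

  (b) If $x$ and $g_j x$ lie in $X$, then
  $g_j x T \subseteq S_j \cap g_j S_j$, so $x|_T = 0$.
\end{proof}

For a nonzero $a \in A_J$ of rank $\rho$ put
\[
  P(a) = \{ j \in J : \im a \subseteq S_j \}, \qquad
  Q(a) = \{ j \in J : aS_j = 0 \}.
\]
Duality interchanges these sets. We call the remaining indices of $J$
\textit{mixed} for $a$. By Lemma \ref{lem:basic}(a) and its dual,
\begin{equation}\label{eq:PQ}
  |P(a)|,\ |Q(a)| \leq \lfloor \log(\ell/\rho) \rfloor .
\end{equation}
Thus, a mixed index exists whenever $\kappa(J)\rho^2 > 1$.
If $j$ is mixed, then $g_j a \notin \Ff a$, as $aS_j$ is nonzero and contains
no eigenvector of $g_j$. Dually, $ag_j \notin \Ff a$.

We call $a$ \textit{isolated} in $A_J$ if every $b \in A_J$ with
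$\ker b \supseteq \ker a$ or $\im b \subseteq \im a$ lies in $\Ff a$.
In this case $A_J a = a A_J = \Ff a$.

\begin{Lemma}\label{lem:split}
  Let $j$ be mixed for $a \in A_J$, put $C = A_{J-j}$, and let $c \in C$.
  If $b = ca$ is nonzero and isolated in $C$, then there is a nonzero
  $b' \in aC$ with $\im b' \subseteq \im a \cap \ker c$.
  In particular, $\rk b + \rk b' \leq \rk a$.
\end{Lemma}
\begin{proof}
  Left multiplication by $c$ maps $aC$, which has dimension at least $2$, onto
  $bC = \Ff b$. Take $b'$ in the kernel.
\end{proof}

\subsection{Semistable Configurations}

We borrow the language of slopes from Harder and Narasimhan \cite{HN}; see
\cite{FW} for its use for vector spaces with several filtrations.
A \textit{configuration} is a finite-dimensional space $U$ with subspaces
$T_j$, $j \in J$. Subspaces and quotients of $U$ become configurations by
taking intersections with, respectively images of, the $T_j$. Put
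$d(U) = \sum_j \dim T_j$, and let $h(U)$ be the dimension of the space of all
linear maps $U \to V$ which send each $T_j$ into $S_j$. For $W \subseteq U$ we
have
\[
  d(U) = d(W) + d(U/W), \qquad h(U) \leq h(W) + h(U/W).
\]
The \textit{slope} of $U \neq 0$ is $\mu(U) = d(U)/\dim U$, and $U$ is
\textit{semistable} if no nonzero subspace has a larger slope. Equivalently, no
nonzero quotient has a smaller slope. By repeatedly factoring out a subspace of
largest slope, we obtain for each configuration a filtration whose
\textit{factors} are semistable and have nonincreasing slopes.

\begin{Lemma}\label{lem:hom}
  If $U$ is semistable of dimension $\rho$ and slope $\mu$, then
  $h(U) \leq \ell \rho 2^{-\mu}$. In case of equality, $U$ has a basis such
  that each $T_j$ is spanned by basis vectors.
\end{Lemma}
\begin{proof}
  We prove the inequality by induction on $|J| + \rho$. It is trivial if all
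  $T_j$ are zero. Let $j$ be any index with $s := \dim T_j > 0$.
  The last factor of $U/T_j$ is a quotient of $U$, so all factors of $U/T_j$
  have slope at least $\mu$. By induction,
  \begin{equation}\label{eq:quot}
    h(U/T_j) \leq \ell(\rho - s)2^{-\mu}.
  \end{equation}
  Let $U'$ be the configuration obtained by forgetting the index $j$. Let its
  factors have dimensions $\rho_i$ and slopes $\mu - x_i$. The first factor is
  a subspace of $U$ and the last one is a quotient, so $0 \leq x_i \leq 1$ for
  all $i$. Moreover, $\sum \rho_i x_i = s$. By induction and as
  $2^x \leq 1+x$ on $[0,1]$,
  \[
    h(U') \leq \ell 2^{-\mu} \sum \rho_i 2^{x_i}
    \leq \ell(\rho+s)2^{-\mu}.
  \]
  Lemma \ref{lem:basic}(b) gives $h(U') \geq 2h(U) - h(U/T_j)$, and the
  inequality follows.

  Suppose that equality holds. Let $\cL$ be the set of subspaces $W$ with
  $d(W) = \mu \dim W$. We have equality in \eqref{eq:quot} for every nonzero
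  $T_j$, so all $T_j$ lie in $\cL$. For $W, W' \in \cL$, the inclusions
  \begin{equation}\label{eq:distr}
    T_j \cap (W + W') \supseteq (T_j \cap W) + (T_j \cap W')
  \end{equation}
  give $d(W+W') + d(W \cap W') \geq d(W) + d(W')$. By semistability, $\cL$ is
  closed under sums and intersections, and equality holds in \eqref{eq:distr}.

  For $I \subseteq J$ put $T_I = \bigcap_{j \in I} T_j$, where
  $T_\emptyset = U$. Choose a complement $C_I$ of
  $\sum_{I' \supsetneq I} T_{I'}$ in $T_I$. Then
  $T_I = \sum_{I' \supseteq I} C_{I'}$ by downward induction, so it suffices to
  show that the sum of all $C_I$ is direct. Suppose that $\sum c_I = 0$ with
  $c_I \in C_I$, and that $I$ is minimal with $c_I \neq 0$. Then
  \[
    c_I \in T_I \cap \sum_{I' \not\subseteq I} T_{I'}
    = \sum_{I' \not\subseteq I} T_{I \cup I'},
  \]
  contrary to the choice of $C_I$.
\end{proof}

Let $0 \neq a \in A_J$, and let $X$ be a subspace of $A_J$ whose elements
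vanish on $\ker a$. We regard them as maps on $\im a \cong V/\ker a$ and put
\[
  \eps(X) = \min_{0 \neq W \subseteq \im a} \frac{\dim X|_W}{\dim W},
  \qquad \eps_J(a) = \eps(A_J a).
\]
We define $\eps_J(a^T)$ in the same way for the dual family.

\begin{Lemma}\label{lem:two}
  We have $\kappa(J)\, \eps(X)\, \eps_J(a^T) \leq 1$. In case of equality,
  $\im a$ is spanned by the images of some elements of $A_J$ of rank $1$.
\end{Lemma}
\begin{proof}
  Consider $U = \im a$ with $T_j = aS_j$. The elements of $X$ send $T_j$ into
  $S_j$. Applying Lemma \ref{lem:hom} to a subspace of $U$ of largest slope, we
  find $\eps(X) \leq \ell 2^{-\mu(U)}$. In the same way,
  $\eps_J(a^T) \leq \ell 2^{-\mu(U')}$, where $U' = \im a^T$ and
  $T_j' = U' \cap S_j^\perp$. Now $T'_j = (\ker a + S_j)^\perp$ has dimension
  $\rk a - \dim T_j$. Hence, $\mu(U) + \mu(U') = |J|$, which proves the
  inequality.

  If equality holds, then $U$ is semistable and attains the bound of
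  Lemma \ref{lem:hom}. If $p$ is a coordinate projection for the basis provided
  by that lemma, then $pa$ has rank $1$ and lies in $A_J$.
\end{proof}

\subsection{Maps of Small Rank}

The next lemma is our main tool. It bounds $\kappa(J)$ when the rank of a map
cannot be reduced substantially.

\begin{Lemma}\label{lem:key}
  Let $a, g \in A_J$, where $\rho := \rk a \geq 2$ and $ga, ag \notin \Ff a$.
  Let $\rho_1$ be the smallest rank of a nonzero element of
  $\Ff[g]a \cup a\Ff[g]$. Suppose that
  \begin{enumerate}[(i)]
    \item $\rho_1 \geq 3\rho/4$,
    \item $\rho_1 = \rho$ or $|J| > 4 \lfloor \log(\ell/\rho_1) \rfloor$,
    \item for all $j \in J$, each nonzero element of $A_{J-j}$ of rank less
      than $\rho/2$ is isolated in $A_{J-j}$ and has rank
      $\lceil \rho/2 \rceil - 1$.
  \end{enumerate}
  Then $\kappa(J) \leq \rho^2/8$, and the inequality is strict if
  $\rho \geq 3$.
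\end{Lemma}
\begin{proof}
  We may assume that $\kappa(J) \geq \rho^2/8$, so $a$ has a mixed index.
  Put $U = \im a$. First we find $j \in J$ such that $\Ff[g]a$ restricts to a
  space of dimension at least $2$ on $S_j$, and such that the dual condition
  holds as well. If $\rho_1 = \rho$, then all nonzero elements of $\Ff[g]a$
  have kernel $\ker a$, and any mixed index will do.

  Otherwise put $n = \lfloor \log(\ell/\rho_1) \rfloor$. If $j$ violates the
  first condition, then $aS_j$ lies in an eigenspace of $g$. Let
  $\lambda_1, \ldots, \lambda_u$ be the eigenvalues of $g$ which have an
  eigenvector in $U$. If $u=0$, then $j \in Q(a)$. If $u \geq 1$, then
  \[
    b_1 = (g - \lambda_1)a \quad\text{and}\quad
    b_2 = (g - \lambda_2) \cdots (g - \lambda_u) a
  \]
  are nonzero, and $j \in Q(b_1) \cup Q(b_2)$. By \eqref{eq:PQ}, at most $2n$
  indices violate the first condition, and at most $2n$ violate its dual.
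  By (ii), a suitable $j$ exists.

  Put $X = A_{J-j}a$. By Lemma \ref{lem:basic}(b), $\dim X \geq 4$.
  Let $W$ be a nonzero subspace of $U$, and let $X_0$ consist of the elements
  of $X$ which, as maps on $U$, vanish on $W$. They have rank at most
  $\rho - \dim W$.
  \begin{itemize}
    \item As $a \notin X_0$, we always have $\dim X|_W \geq 1$.
    \item If $\dim W > \rho/4$, then $X_0 \cap \Ff[g]a = 0$ by (i), so
      $\dim X|_W \geq 2$.
    \item If $\dim W > \rho/2$, then by (iii) each nonzero element of $X_0$ is
      isolated and has kernel exactly $W$ on $U$. Hence, $\dim X_0 \leq 1$ and
      $\dim X|_W \geq 3$.
    \item If $\dim W > 3\rho/4$, then $X_0 = 0$ by (iii), because
      $1 \leq \lceil \rho/2 \rceil - 1 < \rho/4$ is impossible. Hence,
      $\dim X|_W \geq 4$.
  \end{itemize}
  Thus, $\eps_{J-j}(a) \geq 4/\rho$ and, dually,
  $\eps_{J-j}(a^T) \geq 4/\rho$. Lemma \ref{lem:two} gives
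  $\kappa(J)/2 \leq \rho^2/16$.

  Suppose that equality holds and $\rho \geq 3$. Then $U$ is spanned by images
  of elements of $A_{J-j}$ of rank $1$, and these are isolated by (iii). Hence,
  $U$ has a basis of eigenvectors of $g$. As $ga \notin \Ff a$, at least two
  eigenvalues occur. The projection of $U$ onto the smallest eigenspace is a
  polynomial in $g$, so $\rho_1 \leq \rho/2$. This contradicts (i).
\end{proof}

When we apply Lemma \ref{lem:key} \textit{at a mixed index $j$} of
$a \in A_J$, we mean that we apply it to $a$, $g_j$ and $J-j$. Condition (iii)
then concerns index sets $J'$ with $\kappa(J') = \kappa(J)/4$, and the
conclusion reads $\kappa(J) \leq \rho^2/4$, strictly if $\rho \geq 3$.
We say that $a$ \textit{halves at $j$} if $A_{J-j}a \cup aA_{J-j}$ contains a
nonzero element of rank at most $\rho/2$.

\begin{Proposition}\label{prop:small}
  Let $a \in A_J$ have rank $\rho$, and put $\kappa = \kappa(J)$.
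  \begin{enumerate}[(a)]
    \item If $\rho = 1$, then $|J| \leq 2\lfloor \log \ell \rfloor$, so
      $\kappa \leq 1$. If also $\kappa > 1/2$, then $a$ is isolated.
    \item If $\rho = 2$, then $\kappa \leq 2$. If also $\kappa > 1$, then $a$
      is isolated and halves at every mixed index.
    \item If $\rho = 3$, then $\kappa < 9/4$.
    \item If $\rho = 4$, then $\kappa < 9/2$. If also $\kappa \geq 4$, then $a$
      is isolated.
    \item If $\rho = 5$, then $\kappa < 8$.
  \end{enumerate}
\end{Proposition}
\begin{proof}
  Let $X$ be the space of all elements of $A_J$ which vanish on $\ker a$.
  By duality, the claims on isolation follow once we show $\dim X = 1$.

  (a) A map of rank $1$ has no mixed index, so \eqref{eq:PQ} gives the bound.
  By Lemma \ref{lem:two}, $\kappa \dim X \leq 1$.

  In the other parts we may assume that $\kappa > 1$. Let $j$ be any mixed
  index and put $C = A_{J-j}$.

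  (b) If $a$ does not halve at $j$, then Lemma \ref{lem:key} applies at $j$
  with $\rho_1 = 2$ and gives $\kappa \leq 1$. Hence, $a$ halves at $j$, and
  $\kappa \leq 2$ by (a). Suppose that $\dim X \geq 2$. By (a), all nonzero
  elements of $X$ have kernel $\ker a$. Therefore, $\dim(X + g_jX) \geq 4$ by
  Lemma \ref{lem:basic}(b), and $\eps(X + g_jX) \geq 2$. As $\dim aC \geq 2$,
  we have $\eps_{J-j}(a^T) \geq 1$. Lemma \ref{lem:two} gives $\kappa \leq 1$,
  a contradiction.

  (c) Suppose that $\kappa \geq 9/4$. By (a) and (b), each nonzero element of
  $C$ of rank less than $3$ has rank $2$ and is isolated. By
  Lemma \ref{lem:split} and its dual, $Ca \cup aC$ contains no such element.
  So Lemma \ref{lem:key} applies at $j$ with $\rho_1 = 3$, where (iii) holds
  by (a). It gives $\kappa < 9/4$.

  (d) If $\kappa \geq 9/2$, then all nonzero elements of $C$ have rank at least
  $4$ by (a)--(c). Lemma \ref{lem:key} applies at $j$ with $\rho_1 = 4$, where
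  (iii) holds by (a), and gives $\kappa < 4$. Hence, $\kappa < 9/2$.

  Now suppose that $\kappa \geq 4$ and $\dim X \geq 2$. By (a)--(c), all
  nonzero elements of $X$ have kernel $\ker a$, so $\dim(X + g_jX) \geq 4$.
  As $C$ has no element of rank $1$, restriction to a $3$-space of $\im a$ is
  injective on $X + g_jX$. Hence, $\eps(X + g_jX) \geq 1$. In the same way,
  $\dim aC \geq 2$ implies $\eps_{J-j}(a^T) \geq 1/2$. This forces equality in
  Lemma \ref{lem:two}, so $C$ has an element of rank $1$, a contradiction.

  (e) Suppose that $\kappa \geq 8$. Each nonzero element of $C$ of rank less
  than $5$ has rank $4$ and is isolated. As in (c), we obtain $\rho_1 = 5$.
  Condition (iii) holds by (a) and (b), so Lemma \ref{lem:key} at $j$ gives
  $\kappa < 25/4$.
\end{proof}

It remains to find maps of small rank. We use the following fact.
\begin{itemize}
  \item[$(*)$] If a linear map of an $n$-space has a minimal polynomial $f$ of
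  degree $d$, then some polynomial in it is nonzero and has rank at most $n/d$.
\end{itemize}
Indeed, let $\lambda$ be a root of $f$ of multiplicity $d_\lambda$.
Evaluating $f/(x-\lambda)$ gives a map whose rank $n_\lambda \geq 1$ is the
number of Jordan blocks of size $d_\lambda$ for $\lambda$, and
$\sum d_\lambda n_\lambda \leq n$.

By Lemma \ref{lem:basic}(a), the eigenspaces of $g_i$ have dimension at most
$\ell/2$. Hence, for each $i$ we can fix a nonzero
$a_i \in \Ff[g_i] \subseteq A_{[N]-i}$ of one of two types.
\begin{enumerate}[(T1)]
  \item The minimal polynomial of $g_i$ has degree at least $3$, and
    $\rk a_i \leq \ell/3$.
  \item The minimal polynomial of $g_i$ has degree $2$, $\rk a_i = \ell/2$, and
    $a_i^2 \in \{a_i, 0\}$. The image and the kernel of $a_i$ are eigenspaces
    of $g_i$.
\end{enumerate}

\begin{Lemma}\label{lem:second}
  Let $a_i$ be of type (T2), and suppose that it does not halve at a mixed
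  index $j$. Let $p \in [N] \setminus \{i,j\}$ and
  $J = [N] \setminus \{i,j,p\}$. Then $4$ divides $\ell$, and there are
  $a, g \in A_J$ with $ga, ag \notin \Ff a$ such that all nonzero elements of
  $\Ff[g]a \cup a\Ff[g]$ have the same rank $\rho \leq \ell/4$.
\end{Lemma}
\begin{proof}
  Put $C = A_{J \cup \{p\}}$ and $U = \im a_i$. By $(*)$, each element of $C$
  which maps $U$ into itself acts on $U$ as a scalar. We claim that $U$ has a
  complement $U'$ such that $C$ contains maps $x$ and $y$ which vanish on $U$
  and $U'$, respectively, and induce maps $U' \to U$ and $U \to U'$ that are
  inverse to each other up to a nonzero scalar.

  If $a_i^2 = a_i$, take $U' = \ker a_i$, $x = a_i g_j (1 - a_i)$ and
  $y = (1-a_i) g_j a_i$. As $a_i g_j a_i \in \Ff a_i$ and $j$ is mixed, $x$ and
  $y$ are nonzero. As $a_i$ does not halve, both have rank larger than
  $\ell/4$. So $xy$ is nonzero on $U$, where it acts as a scalar.

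  If $a_i^2 = 0$, then $U = \ker a_i$. Write $a_i g_j a_i = \lambda a_i$.
  If $\lambda = 0$, then $g_j$ preserves $U$, so $g_j a_i \in \Ff a_i$, which
  is false. Hence, $e = \lambda^{-1} a_i g_j$ is a projection onto $U$. Take
  $U' = \ker e$, $x = a_i$ and $y = (1-e) g_j e$. Then $xy = \lambda e$.

  By the claim, we can write $V = \Ff^2 \otimes V_0$ such that $C$ contains
  $M_2(\Ff) \otimes 1$. For $u \in J \cup \{p\}$ it follows that
  $S_u = \Ff^2 \otimes T_u$ for some $T_u \subseteq V_0$, so $\ell/2$ is even.
  Furthermore, $A_J = M_2(\Ff) \otimes B$, where $B$ is the algebra of maps of
  $V_0$ which preserve all $T_u$ with $u \in J$. As $g_p \in A_J$ does not
  preserve $S_p$, the algebra $B$ contains a nonscalar map. By $(*)$, it
  contains a nonzero $b$ of rank at most $\ell/4$. In terms of matrix units,
  take $a = E_{11} \otimes b$ and $g = (E_{12} + E_{21}) \otimes 1$.
\end{proof}

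\subsection{Case $\ell \in \{2,4,8,16\}$}

Let $\ell = 2^t$ with $t \leq 4$, and suppose that $N = 3t$.
By Proposition \ref{prop:small}, if $\kappa(J) = 2^s$ with $0 \leq s \leq 2$,
then all nonzero elements of $A_J$ have rank at least $2^s$, and those of rank
$2^s$ are isolated. If $\kappa(J) = 8$, then they have rank at least $6$.
As $\kappa([N]-i) = 2^{t-1}$, each $a_i$ is of type (T2).

We call $a \in A_J$ \textit{tight of level $s$} if
$\rk a = \kappa(J) = 2^s$ with $0 \leq s < t$, where for $s=3$ we also require
that $a = a_i$ and $J = [N]-i$ for some $i$. Each $a_i$ is tight of level
$t-1$.

\begin{Lemma}\label{lem:halve}
  A tight map of level $s \geq 1$ halves at every mixed index $j$.
\end{Lemma}
\begin{proof}
  For $s=1$ this is Proposition \ref{prop:small}(b).
  Suppose that the claim fails for $s=2$. Then Lemma \ref{lem:key} applies at
  $j$: we have $\rho_1 \geq 3$ and $|J-j| = 2t+1 > 4(t-2)$, and (iii) holds by
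  Proposition \ref{prop:small}(a). We obtain $4 = \kappa(J) < 4$.

  Suppose that it fails for $s=3$, so $\ell = 16$. Lemma \ref{lem:second}
  provides $a, g \in A_{J'}$ with $\kappa(J') = 2$ and $\rho_1 = \rho \leq 4$.
  By Proposition \ref{prop:small}(a), $\rho \geq 2$ and (iii) holds.
  So Lemma \ref{lem:key} gives $\kappa(J') < 2$.
\end{proof}

\begin{Lemma}\label{lem:tight}
  Let $a \in A_J$ be tight of level $s$. Then $|P(a)| = |Q(a)| = t-s$, and
  $aS_i = \im a \cap S_i$ for all $i \in J$. If $i$ is mixed, then this space
  has dimension $2^{s-1}$.
\end{Lemma}
\begin{proof}
  We use induction on $s$. For $s=0$ there is no mixed index and $|J| = 2t$.
  By \eqref{eq:PQ}, $P(a)$ and $Q(a)$ partition $J$ into two sets of size $t$,
  which implies the assertion.

  Let $s \geq 1$ and put $U = \im a$. Let $j$ be any mixed index; at least one
  exists. By Lemma \ref{lem:halve}, together with Lemma \ref{lem:split} or its
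  dual, there are $c, c' \in A_{J-j}$ such that $b_j = ca$ and $b_j' = ac'$ are
  tight of level $s-1$ in $A_{J-j}$ and
  \[
    K_j := \im b_j' = U \cap \ker c.
  \]
  For $i \in J-j$ we have $b'_jS_i \subseteq aS_i \cap K_j$. So the induction
  hypothesis gives
  \begin{align*}
    \dim aS_i &\geq \dim b_jS_i + \dim b_j'S_i \\
    &= \dim(\im b_j \cap S_i) + \dim(K_j \cap S_i) \geq \dim(U \cap S_i).
  \end{align*}
  As $b_j$ and $b'_j$ are isolated, $g_j$ acts as a scalar on each of their
  images. Hence,
  \begin{equation}\label{eq:disj}
    K_j \cap S_j = \im b_j \cap S_j = 0,
  \end{equation}
  and so $\dim(U \cap S_j) \leq 2^{s-1}$. Also $b_jg_j \in \Ff b_j$, so
  $b_jS_j = b_j(S_j + g_jS_j) = \im b_j$ and $\dim aS_j \geq 2^{s-1}$.
  We have shown that $T_i := aS_i$ equals $U \cap S_i$ for all $i \in J$.
  As $j$ was arbitrary, $\dim T_i = 2^{s-1}$ for all mixed $i$.

  It remains to count $P(a)$ and $Q(a)$. For mixed $j$ put
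  \[
    Z_j = \{ i \text{ mixed} : T_i = K_j \}, \qquad
    D_j = \{ i \text{ mixed} : T_i \cap K_j = 0 \}.
  \]
  Then $j \in D_j$, and by the above
  \begin{align*}
    P(b'_j) &= P(a) \cup Z_j, \\
    P(b_j) &= P(a) \cup (D_j - j), \qquad Q(b_j) = Q(a) \cup Z_j.
  \end{align*}
  These three sets have size $t-s+1$. Thus, for all mixed $j$ we have
  $|Z_j| = n$ and $|D_j| = n+1$, where $n = t-s+1-|P(a)|$. By \eqref{eq:PQ},
  $n \geq 1$, and it suffices to show that $n=1$.

  Suppose that $Z_j$ contains distinct indices $p$ and $p'$. By
  \eqref{eq:disj}, $K_p$ and $K_{p'}$ are disjoint from $T_p = T_{p'} = K_j$.
  So $Z_p$ and $Z_{p'}$ are subsets of $D_j$. As $2n > n+1$, they intersect,
  and $K_p = K_{p'}$. Therefore, $D_p = D_{p'} = Z_j \cup \{q\}$ for some mixed
  $q \notin Z_j$. Let $W$ be the intersection of the $t-s-1$ members $S_i$ with
  $i \in (P(a) \cup Z_j) \setminus \{p,p'\}$, where $W=V$ if there are none.
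  Put
  \[
    E = (W \cap S_p) + (W \cap S_{p'}).
  \]
  Both summands contain $K_j$ and have dimension at most $2^s$, so
  $\dim E \leq 3 \cdot 2^{s-1}$. On the other hand,
  \[
    \im b_p \subseteq W \cap S_{p'} \cap S_q, \qquad
    \im b_{p'} \subseteq W \cap S_p \cap S_q,
  \]
  and these two images are disjoint by \eqref{eq:disj}. Hence,
  $\dim(E \cap S_q) \geq 2^s > \frac12 \dim E$. As $g_q$ preserves $E$, this
  contradicts Lemma \ref{lem:basic}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
  Let $N = 3t$ and apply Lemma \ref{lem:tight} to $a_i$. We obtain distinct
  $p, q \neq i$ with $\im a_i = S_p$ and $\ker a_i = S_q$. As $S_p \neq S_q$,
  we have $a_i^2 \neq 0$, so $a_i$ is the projection onto $S_p$ along $S_q$.
  Since $S_p$ and $S_q$ are the two eigenspaces of $g_i$, the members
  $S_i, S_p, S_q$ are pairwise disjoint. All other indices are mixed, so every
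  other member meets both $S_p$ and $S_q$ in dimension $\ell/4$.
  Put $\Delta_i = \{i,p,q\}$. The only members disjoint from $S_p$ are $S_i$
  and $S_q$, so $\Delta_p = \Delta_i$. Likewise, $\Delta_q = \Delta_i$. Hence,
  the sets $\Delta_i$ partition $[N]$ into $t$ triples.

  Now return to the original field $\Ff$, over which all these projections are
  defined. For a triple $\Delta$ we can write $V = \Ff^2 \otimes V_0$ such that
  its members are $\langle v \rangle \otimes V_0$ with $v \in \Omega$. The
  projections $a_i$ and $1 - a_i$, where $i \in \Delta$, span the algebra
  $M_\Delta = M_2(\Ff) \otimes 1$. So $M_\Delta$ preserves all members outside
  $\Delta$, and therefore commutes with $M_{\Delta'}$ for
  $\Delta' \neq \Delta$. This makes $V$ a module of dimension $2^t$ for
  $M_2(\Ff)^{\otimes t} \cong M_{2^t}(\Ff)$. Such a module is isomorphic to
  $(\Ff^2)^{\otimes t}$, and the isomorphism carries $\cS$ to the Segre family.
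  The invertible map $g_i$ has two distinct eigenvalues in $\Ff$, so
  $|\Ff| \geq 3$.

  Finally, a map which preserves all $3t$ members commutes with every
  $M_\Delta$, so it is a scalar. Hence, a family of size $3t$ is not contained
  in a larger one.
\end{proof}

\subsection{Case $\ell = 32$}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
  Suppose that $N = 16$. Here $\kappa(J) = 2^{|J|-10}$. Let $m_n$ be the
  smallest rank of a nonzero element of some $A_J$ with $|J| = n$. By
  Proposition \ref{prop:small}, $m_{12} \geq 4$ and $m_{13} \geq 6$.

  Suppose that $|J| = 14$ and that $0 \neq a \in A_J$ has rank $\rho \leq 8$.
  We apply Lemma \ref{lem:key} at a mixed index. Conditions (i) and (ii) hold
  as $\rho_1 \geq m_{13} \geq 6$ and $13 > 4 \cdot 2$, while (iii) is vacuous
  as $m_{12} \geq \rho/2$. We obtain $16 < \rho^2/4$, which is false. Hence,
  $m_{14} \geq 9$.

  Suppose that $|J| = 15$ and that $0 \neq a \in A_J$ has rank $\rho \leq 10$.
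  Now $\rho_1 \geq m_{14} \geq 9$ and $m_{13} \geq \rho/2$, so the same
  argument gives $32 < \rho^2/4$, which is again false. Hence,
  $m_{15} \geq 11$.

  It follows that $a_1$ is of type (T2). It has a mixed index, at which it does
  not halve as $m_{14} \geq 9$. Lemma \ref{lem:second} provides
  $a, g \in A_J$ with $|J| = 13$ and $6 \leq \rho_1 = \rho \leq 8$.
  Condition (iii) is vacuous as $m_{12} \geq 4$, so Lemma \ref{lem:key} gives
  $8 = \kappa(J) < 8$.
\end{proof}

\subsection{Case $\ell \in \{6,10,12,14\}$}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
  Suppose that $(\ell,N)$ is one of $(6,7)$, $(10,10)$, $(12,11)$, $(14,11)$.
  Put $J = [N]-1$. Then $\kappa(J) > 1$, so $a_1$ has a mixed index $j$.

  Let $\ell = 6$. By Proposition \ref{prop:small}(a), $a_1$ has rank $2$ or
  $3$. It halves at $j$ by Proposition \ref{prop:small}(b) and
  Lemma \ref{lem:second}, respectively. So $A_{J-j}$ contains an element of
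  rank $1$, although $|J-j| = 5 > 2 \lfloor \log 6 \rfloor$. This contradicts
  Proposition \ref{prop:small}(a).

  In the other cases $\kappa(J) > 9/2$. By Proposition \ref{prop:small}, all
  nonzero elements of $A_J$ have rank at least $5 > \ell/3$, and those of
  $A_{J-j}$ have rank at least $4 > \ell/4$. Thus, $a_1$ is of type (T2) and
  does not halve at $j$. By Lemma \ref{lem:second}, $\ell = 12$, and there are
  $a, g \in A_{J'}$ with $\kappa(J') = 16/9$ and $\rho_1 = \rho \leq 3$.
  By Proposition \ref{prop:small}(a), $\rho \geq 2$ and (iii) holds.
  So Lemma \ref{lem:key} gives $\kappa(J') < 9/8$, a contradiction.
\end{proof}

We leave open whether the Segre family is the only family of size $15$ for
$\ell = 32$.

\end{document}
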